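# Quantum Markov Networks and Topological Order without Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive quantum Markov network on a graph without triangles is a Gibbs state of a commuting two-body Hamiltonian, and therefore has no topological order. We ask whether this restriction extends to states that are not of full rank, such as ground states. We show that every quantum Markov network of finite-dimensional particles, on any finite graph, becomes a Markov network on a triangle-free graph once each particle is encoded in a fixed, very large number of particles. The encoding preserves bounded degree and finite range, so the toric code and the string-net models have triangle-free realizations. We then consider Markov networks that are pure or, more generally, that correct the erasure of any one particle. Such a network is a product of two-body states if the graph has girth at least five, and is described by a quantum cellular automaton if the graph is bipartite. On a triangle-free graph it encodes no information if the graph is planar, or if it is a stabilizer code of qudits of odd prime dimension.

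## I. Introduction

In a Markov network, random variables sit on the vertices of a graph, and each region is independent of the distant variables once its boundary is known. The Hammersley-Clifford Theorem [1] identifies the positive Markov networks with the Gibbs distributions whose interactions live on the cliques of the graph. A graph with small cliques can therefore support only simple positive distributions. Positivity cannot be omitted from the theorem [2], although it can sometimes be weakened [3].

Quantum Markov networks were defined by Leifer and Poulin [4] through the vanishing of conditional mutual information. Extending a result for trees [5], Brown and Poulin [6] proved that a positive, i.e. full-rank, quantum Markov network on a triangle-free graph is a Gibbs state of a commuting two-body Hamiltonian. By the structure theorem of Bravyi and Vyalyi [7], it is then a mixture of valence-bond states, which are products of entangled pairs placed on the edges. Brown and Poulin also observed that the normalized ground-space projector of a commuting Hamiltonian is a Markov network, on the graph in which the support of each term is a clique. Topologically ordered models such as the toric code [8] and the string-net models [9] thus give Markov networks, but on graphs with many triangles.

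These two facts suggest that topological order requires triangles. They do not prove it, because a ground-space projector is not positive. In this article we ask whether it is true. To our knowledge the question has not been considered before. The structure of three-party Markov chains is known at every rank [10], and Markov states on chordal graphs have been studied recently [11], but neither addresses graphs with long induced cycles.

Our main result (Theorem 2) is that triangles can always be removed. There is a fixed graph $K$ such that any Markov network becomes a Markov network on a triangle-free graph when each particle is encoded into particles placed on a copy of $K$. Odd cycles up to any prescribed length can be removed in the same way. The graph $K$ is astronomically large, and the encoding is obtained by a probabilistic argument. For CSS codes there is an explicit version (Theorem 3), which produces 32 copies of the code using 1024 qubits for each qubit and each check.

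We also show that several features of the construction are unavoidable. These results concern Markov networks that correct the erasure of any single particle, a class that contains all pure Markov networks and all the networks we construct. To encode any information, such a network on a triangle-free graph needs cycles of length four (Theorem 4), odd cycles (Theorem 5), and a non-planar graph (Theorem 6). It also cannot be a stabilizer code of qudits of odd prime dimension (Theorem 7). When cycles of length four or odd cycles are absent, we determine the structure of the state.

The closest earlier work is on storage codes, which are classical codes in which every vertex can be recovered from its neighbors. Triangle-free graphs admit storage codes of unexpectedly high rate [12–14]. Barg and Zémor [13] obtained such codes on folded cubes from the quantum codes analyzed by Couvreur, Delfosse and Zémor [15]. We start from the same family, and our Lemma 4 is their rank formula. The Markov condition asks for more than the recovery of single vertices, since it must hold for every region. Our proof also borrows the homological product of codes [16], the link between erasures in the surface code and percolation [17], and the use of concentration of measure on graphs of nearly antipodal points [18]. On a ring, the valence-bond form is familiar from fixed-point matrix product states [19, 20].

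## II. Quantum Markov Networks of Arbitrary Rank

### A. Conditional independence

All graphs are finite and simple. Each vertex $v$ of a graph $G=(V,E)$ holds a particle with a finite-dimensional Hilbert space $\mathcal H_v$. We write $\mathcal N(v)$ for the set of neighbors of $v$, and $\mathcal N[v]=\mathcal N(v)\cup\{v\}$. The symbol $O_X$ denotes an operator supported on the region $X$. Two regions are *detached* if they are disjoint and no edge joins them.

Let $S$ be the von Neumann entropy, and let
$$I(A:C|B)=S(AB)+S(BC)-S(ABC)-S(B).$$
The pair $(\rho,G)$ is a *quantum Markov network* if $I(A:C|B)=0$ for all disjoint regions such that every path from $A$ to $C$ meets $B$. By strong subadditivity, it is enough to check this when $A$ and $C$ are detached and $B$ is the rest of the graph [6]. Let $\Psi$ be a purification of $\rho$ with reference system $R$. Complementary subsystems of $\Psi$ have equal entropies, so the Markov condition is equivalent to
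$$I(A:C|R)=0\quad\text{for all detached }A,C. \tag{1}$$

We will use two standard facts. First, if $I(A:C|B)=0$ and $\rho_B>0$, then [10]
$$\mathcal H_B=\bigoplus_J\mathcal H_{B_J}\otimes\mathcal H_{B'_J},\qquad 
\rho_{ABC}=\bigoplus_J p_J\,\sigma_{AB_J}\otimes\sigma'_{B'_JC}. \tag{2}$$
Second, suppose that a pure state of $XYZ$ has $I(X:Z)=0$ and a positive marginal on $Y$. By uniqueness of purifications, $\mathcal H_Y=\mathcal L\otimes\mathcal L'$ and the state has the form
$$|\phi\rangle_{X\mathcal L}\otimes|\chi\rangle_{\mathcal L'Z}. \tag{3}$$

### B. Markov codes

Let $\Pi$ be the projector onto the support of $\rho$. A region $X$ is *correctable* if $\Pi O_X\Pi\propto\Pi$ for every $O_X$, or equivalently if $I(X:R)=0$.

**Definition 1 (Markov code).** *A Markov code is a quantum Markov network in which every single vertex is correctable.*

Every pure Markov network is a Markov code, one that encodes no information. The following lemma is a version of the union and disentangling lemmas of [21].

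**Lemma 1.** *Let $(\rho,G)$ be a Markov code.*

*(a) If $X$ is an independent set and $C$ is detached from $X$, then $\Psi_{XCR}=\big(\bigotimes_{v\in X}\rho_v\big)\otimes\Psi_{CR}$. In particular, $X$ is correctable.*

*(b) Suppose that $G$ is triangle-free and that every $\rho_v$ is positive. Then for each $v$ we have $\mathcal H_{\mathcal N(v)}=\mathcal L_v\otimes\mathcal L'_v$ and $\Psi=\phi_v\otimes\chi_v$, where $\phi_v\in\mathcal H_v\otimes\mathcal L_v$ has Schmidt rank $\dim\mathcal H_v=\dim\mathcal L_v$.*

Indeed, for $C$ detached from $v$, Eq. (1) gives
$$I(v:CR)=I(v:R)+I(v:C|R)=0.$$
Applying this to the vertices of $X$ one after another proves (a). In a triangle-free graph $\mathcal N(v)$ is independent, so its marginal is positive by (a). Part (b) is then Eq. (3) with $Y=\mathcal N(v)$.

### C. Stabilizer codes

Suppose that each vertex holds some number of qudits of prime dimension $p$. Up to phases, the Pauli operators form a vector space $\mathcal P=\bigoplus_v\mathcal P_v$ over $\mathbb F_p$, with a symplectic form $\omega$ that records commutation. A stabilizer code corresponds to a subspace $\mathcal S\subseteq\mathcal S^\perp$, and we take $\rho$ to be the normalized projector onto the code. We write $\mathcal S_X$ and $\mathcal S^\perp_X$ for the vectors of $\mathcal S$ and $\mathcal S^\perp$ supported on $X$.

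**Lemma 2.** *A stabilizer code is a Markov network if and only if $\mathcal S^\perp_{AC}=\mathcal S^\perp_A\oplus\mathcal S^\perp_C$ for all detached $A$ and $C$. In that case, for all detached $A$ and $C$,*
$$\Pi O_AO_C\Pi=\Pi O_A\Pi O_C\Pi. \tag{4}$$

To see this, let $n_X$ be the number of qudits in $X$, so that $S(X)=(n_X-\dim\mathcal S_X)\log p$ [22]. The projection of $\mathcal S$ onto the complementary region $\overline X$ has kernel $\mathcal S_X$, and the symplectic complement of its image is $\mathcal S^\perp_{\overline X}$. Hence
$$\dim\mathcal S_X=\dim\mathcal S-2n_{\overline X}+\dim\mathcal S^\perp_{\overline X}.$$
For a partition $A,B,C$ of $V$, this gives
$$I(A:C|B)=\big(\dim\mathcal S^\perp_{AC}-\dim\mathcal S^\perp_A-\dim\mathcal S^\perp_C\big)\log p,$$
which proves the first claim. It suffices to check Eq. (4) for Pauli operators. If $O_A$ and $O_C$ both belong to $\mathcal S^\perp$, they commute with $\Pi$. Otherwise their product does not belong to $\mathcal S^\perp$ either, and both sides vanish.

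## III. Markov Networks without Triangles

We first recall the situation for positive states.

**Theorem 1 (Brown and Poulin [6]).** *If $(\rho,G)$ is a positive quantum Markov network and $G$ has no triangle, then $\log\rho$ is a sum of mutually commuting Hermitian operators, each supported on a vertex or an edge.*

Our result uses a product of graphs. The graph $K\times\Gamma$ has vertices $(v,x)$, with $v$ in $K$ and $x$ in $\Gamma$. Two vertices $(v,x)$ and $(v',x')$ are adjacent when $v,v'$ are adjacent in $K$ and $x,x'$ are *equal or adjacent* in $\Gamma$. We call the set of vertices with a given $x$ the *fiber* over $x$.

**Theorem 2.** *For every odd $g\ge3$ there is a finite graph $K$ with no odd cycle of length at most $g$, and for every $d$ there is an isometry $W_d$ from $\mathbb C^d$ into finite-dimensional particles on the vertices of $K$, with the following property. Let $(\rho,\Gamma)$ be a quantum Markov network of any rank, with particles of dimensions $d_x$, and let $W=\bigotimes_xW_{d_x}$. Then $(W\rho W^\dagger,K\times\Gamma)$ is a Markov code.*

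A cycle in $K\times\Gamma$ projects to a closed walk of the same length in $K$, so $K\times\Gamma$ has no odd cycle of length at most $g$ either. If $\Gamma$ has maximum degree $\Delta$, the product has degree at most $|K|(\Delta+1)$. Placing each fiber at the position of the particle it replaces leaves the range of the edges unchanged.

The proof has three steps. We show that certain binary involutions define Markov codes, and we use them to remove the triangles from CSS codes. We then apply this to the surface code to build the encoding $W_d$.

### A. Involutions give Markov codes

Place one qubit on each element of a set $V$, and let $M$ be a $V\times V$ matrix over $\mathbb F_2$ with $M^2=1$. Let $Q(M)$ be the CSS code with stabilizers
$$X(y),\ y\in\operatorname{im}(1+M),\qquad Z(z),\ z\in\operatorname{im}(1+M^T).$$
These commute because $(1+M)^2=0$, and
$$\mathcal S^\perp=\ker(1+M)\oplus\ker(1+M^T).$$
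For an invertible matrix $\Theta$, the unitary $|y\rangle\mapsto|\Theta y\rangle$ takes $Q(M)$ to $Q(\Theta M\Theta^{-1})$. Direct sums of involutions give tensor products of codes.

Given a graph $G$, let $G^{(3)}$ be the graph joining distinct vertices that are the ends of a walk of length three in $G$. A walk may retrace its steps, so $G^{(3)}$ contains $G$.

**Lemma 3.** *If $M^2=1$ and $M_{uv}=0$ unless $u$ and $v$ are adjacent in $G$, then $Q(M)$ is a Markov code on $G^{(3)}$.*

The matrix $M^T$ satisfies the same hypotheses, so we need only examine $\ker(1+M)$. Since $M$ has zero diagonal, no nonzero vector supported on one vertex satisfies $My=y$. Every vertex is therefore correctable.

Let $A$ and $C$ be detached in $G^{(3)}$, and let $y=y_A+y_C\in\ker(1+M)$ be supported on their union. Set
$$w=(1+M)y_A=(1+M)y_C.$$
The first expression vanishes on $C$, and the second vanishes on $A$. Thus every vertex in the support of $w$ has a $G$-neighbor in $A$ and a $G$-neighbor in $C$. We also have $Mw=w$, so if $w\neq0$ its support contains two adjacent vertices $u,u'$. Choose a neighbor $a\in A$ of $u$ and a neighbor $c\in C$ of $u'$. Then $a,u,u',c$ is a walk of length three, a contradiction. Hence $w=0$, and Lemma 2 applies.

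The length of the walks matters here. Joining vertices at distance two would create triangles at once, whereas $G^{(3)}$ has a triangle only if $G$ has an odd cycle of length at most nine.

### B. Removing the triangles from a CSS code

Let $b=2m+1$ with $m\geq1$. The *folded cube* $F_b$ has as vertices the $4^m$ even-weight vectors of $\mathbb F_2^b$. Two of them are adjacent when they agree in exactly one coordinate. Let $M_F$ be its adjacency matrix over $\mathbb F_2$, and let $\tau=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

**Lemma 4 (Refs. [13, 15]).** *The matrix $M_F$ is an involution, similar to the direct sum of the identity of size $2^m$ and copies of $\tau$.*

We include a short proof. The folded cube is a Cayley graph whose generators $\gamma_1,\dots,\gamma_b$ are the vectors with exactly one zero. In multiplicative notation, the first $2m$ are independent and $\gamma_b=\gamma_1\cdots\gamma_{2m}$. On the group algebra, $M_F$ is multiplication by $\sum_i\gamma_i$, whose square is $b=1$.

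Put $t_j=1+\gamma_1\cdots\gamma_j$ for $1\le j\le 2m$, and $t_0=0$. The group algebra is the polynomial ring in $t_1,\dots,t_{2m}$ modulo their squares, and expanding the products gives
$$1+\sum_{i=1}^b\gamma_i=\sum_{j=2}^{2m}t_{j-1}t_j=\sum_{i=1}^m r_is_i,$$
where $r_i=t_{2i-1}$ and $s_i=t_{2i-2}+t_{2i}$. This invertible linear change of variables preserves the ideal generated by the squares. The algebra is therefore the tensor product of the $m$ algebras $\mathbb F_2[r_i,s_i]/(r_i^2,s_i^2)$.

On the $i$th factor, multiplication by $r_is_i$ has a three-dimensional kernel and a one-dimensional image. By the Künneth formula, $\ker(1+M_F)/\operatorname{im}(1+M_F)$ has dimension $2^m$. This is the number of Jordan blocks of $M_F$ of size one. The other blocks have size two and are similar to $\tau$, which proves the lemma.

Recall that the Tanner graph of a code has a vertex for each qubit and for each check, and joins each check to the qubits on which it acts.

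**Theorem 3.** *Let $Q$ be a qubit CSS code given by independent $X$- and $Z$-checks, with Tanner graph $\Lambda$, and let $b=2m+1\geq3$. The graph $G=(F_b\times\Lambda)^{(3)}$ has no odd cycle of length less than $b/3$, and it carries a CSS Markov code $\widetilde Q$ with one qubit per vertex. A product of unitaries, one on each fiber, takes $\widetilde Q$ to the tensor product of a fixed pure state with $2^m$ copies of $Q$. In each copy, qubit $x$ lies in the fiber over $x$.*

We begin with the graph, using an observation that will be needed again:

$(*)$ *If a sequence of binary vectors has an odd number of steps, and its two ends agree in some coordinate, then two consecutive vectors agree in that coordinate.*

By $(*)$, the cube components of two adjacent vertices of $G$ agree in at most three coordinates. Around an odd cycle, $(*)$ also shows that each of the $b$ coordinates agrees along some edge. The cycle thus has length at least $b/3$.

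Next, define a linear map $\partial$ on $\mathbb F_2^\Lambda$. It sends an $X$-check to the sum of its qubits, a qubit to the sum of the $Z$-checks acting on it, and a $Z$-check to zero. The checks commute, so $\partial^2=0$ and $T=1+\partial$ is an involution. Because the checks are independent, $\operatorname{im}\partial$ is spanned by the supports of the $X$-checks together with all the $Z$-check vertices. The same holds for $\operatorname{im}\partial^T$ with $X$ and $Z$ exchanged. Hence $Q(T)$ is the code $Q$ with an extra qubit in the state $|+\rangle$ at each $Z$-check and in the state $|0\rangle$ at each $X$-check.

We set
$$\widetilde Q=Q(M_F\otimes T).$$
The involution $M_F\otimes T$ is supported on the edges of $F_b\times\Lambda$, so $\widetilde Q$ is a Markov code on $G$ by Lemma 3. Applying the change of basis of Lemma 4 in each fiber turns $M_F\otimes T$ into a direct sum of $2^m$ copies of $T$ and copies of
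$$\tau\otimes T=\begin{pmatrix}1&0\\0&T\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}1&0\\0&T\end{pmatrix}^{-1}.$$
The code $Q(\tau)$ is a Bell pair, so $Q(\tau\otimes T)$ consists of a single state. This completes the proof of Theorem 3.

For $b=11$ the graph $G$ is triangle-free. Taking $Q$ to be one unencoded qubit gives a Markov code with 1024 physical and 32 logical qubits, on a triangle-free graph of degree 176. Taking $Q$ to be the toric code, with one redundant check of each type left out, gives 32 copies of the toric code.

### C. Removing the triangles from any network

It is tempting to encode each particle of an arbitrary network in the 1024-qubit code. The difficulty is that two detached regions of $F_b^{(3)}$ may both have access to logical information. Placed in neighboring fibers, they would see the correlations between neighboring particles of the original network. We need an encoding in which any two regions with such access are joined by an edge.

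**Lemma 5.** *For every odd $g\ge3$ there is a finite graph $K$ with no odd cycle of length at most $g$, whose regions can be classified as light or heavy so that the following hold.*

*(a) Single vertices are light.*

*(b) Any two heavy regions, disjoint or not, are joined by an edge.*

*(c) For every $d$ there is an isometry $W_d$ from $\mathbb C^d$ into finite-dimensional particles on $K$, and for every light region $A$ a state $\sigma_A$, such that*
$$W_d^\dagger O_AO_CW_d=\operatorname{Tr}(\sigma_AO_A)\;W_d^\dagger O_CW_d \tag{5}$$
*for all $O_A$ and $O_C$, whenever $C$ is detached from $A$.*

To construct the graph, set $b=6g+1$ and $\delta=2^{-b}16^{-b^2}$. Choose an integer $n$ such that $D=nb$ satisfies
$$D>2g^2\ln(1/\delta).$$
The vertex set of $K$ is $\mathbb F_2^D$, and two vertices are adjacent when they agree in fewer than $D/g$ coordinates. Around an odd cycle every coordinate agrees along some edge, by $(*)$, so the cycle has more than $g$ edges. We call a region *light* if it has at most $\delta2^D$ vertices, and *heavy* otherwise. Our choice of $D$ ensures (a).

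For (b) we use McDiarmid's inequality [23]. If a function $f$ on $\mathbb F_2^D$ changes by at most one when a bit is flipped, then $\Pr[f\le\mathbb Ef-t]\le e^{-2t^2/D}$ for $t\geq0$ under the uniform distribution. Take $f$ to be the Hamming distance to a heavy region, and $t=\mathbb Ef$. This gives $\mathbb Ef\le\sqrt{D\ln(1/\delta)/2}$.

Now let $A$ and $C$ be heavy, and let $C'$ be the set of bitwise complements of the vertices of $C$. Averaging the triangle inequality over a uniform point gives
$$\operatorname{dist}(A,C')\le\sqrt{2D\ln(1/\delta)}<D/g.$$
Some vertex of $A$ therefore agrees with some vertex of $C$ in fewer than $D/g$ coordinates, which proves (b).

For (c), let $Q$ be the planar surface code of distance $\ell$ [24], with $\ell$ to be chosen below. Its Tanner graph $\Lambda$ is the square grid $\{0,\dots,2\ell-2\}^2$, with the qubits at the points of even coordinate sum. Its checks are independent, and it encodes one qubit. By a *string* we mean a sequence of $\ell$ distinct qubits in which consecutive ones share a check. Every nontrivial logical operator of $X$ or $Z$ type crosses the grid, so its support contains a string. A set of qubits that contains no string is therefore correctable. Each qubit shares a check with at most eight others, so there are at most $4\ell^28^\ell$ strings.

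Let $\widetilde Q$ be the Markov code on $G=(F_b\times\Lambda)^{(3)}$ given by Theorem 3. We distribute its qubits among the vertices of $K$ at random. Let $\xi_i(j,k)$, for $1\le i\le b$ and $j,k\in\mathbb Z$, be independent uniform elements of $\mathbb F_2^n$. For $x=(x_1,x_2)\in\Lambda$, put
$$\varphi_i(x)=\xi_i\Big(\Big\lfloor\frac{x_1+i}b\Big\rfloor,\Big\lfloor\frac{x_2+i}b\Big\rfloor\Big).$$
The qubit $(\kappa,x)$ is given to the vertex
$$\pi(\kappa,x)=\big(\varphi_1(x)+\kappa_1\mathbf 1,\ \dots,\ \varphi_b(x)+\kappa_b\mathbf 1\big)\in\mathbb F_2^D,$$
where $\mathbf 1$ is the all-ones vector of length $n$. The particle at a vertex of $K$ consists of the qubits it receives, possibly none.

Whatever the values of $\xi$, the map $\pi$ sends edges of $G$ to edges of $K$. Indeed, a step in the grid changes the argument of $\xi_i$ for only one value of $i$, and adjacent vertices of $F_b$ agree in only one coordinate. The images of adjacent vertices of $F_b\times\Lambda$ are thus complementary in at least $b-2$ of the $b$ blocks, so they agree in at most $2n$ coordinates. By $(*)$, the images of the ends of a walk of length three agree in at most $6n<D/g$ coordinates.

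We now show that $\xi$ can be chosen to make every light region correctable. Fix a light region $A$, and call $x\in\Lambda$ *exposed* if some qubit of the fiber over $x$ is sent to $A$. Each $\pi(\kappa,x)$ is uniformly distributed, so $x$ is exposed with probability at most $2^b\delta=16^{-b^2}$. Distinct points of $\Lambda$ that are congruent modulo $b$ in both coordinates depend on disjoint sets of the variables $\xi$, so they are exposed independently. A string has at least $\ell/b^2$ qubits in one congruence class, and is therefore entirely exposed with probability at most $16^{-\ell}$.

The probability that some light region exposes an entire string is consequently at most
$$2^{2^D}\cdot4\ell^2\,2^{-\ell}.$$
Since $D$ is already fixed, this is less than one for large $\ell$. Fix such an $\ell$, and a choice of $\xi$ for which no light region exposes a string. For any light $A$, the exposed qubits then form a correctable set of $Q$. By the last part of Theorem 3, the union of the exposed fibers is correctable for $\widetilde Q$, and so is its subset $\pi^{-1}(A)$.

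If $C$ is detached from $A$ in $K$, then $\pi^{-1}(C)$ is detached from $\pi^{-1}(A)$ in $G$. Equation (4) and the correctability of $\pi^{-1}(A)$ now give Eq. (5) for the encoding isometry of $\widetilde Q$. Finally, Eq. (5) is preserved when we take tensor powers of the isometry and when we restrict it to a subspace. Since $\widetilde Q$ encodes at least one qubit, this yields every dimension $d$ and proves Lemma 5.

We can now prove Theorem 2. Let $\Psi$ purify $\rho$, so that $W\Psi$ purifies $W\rho W^\dagger$. Single vertices are correctable by (a) and Eq. (5) with $C$ empty.

Let $A$ and $C$ be detached in $K\times\Gamma$. Let $A_x$ and $C_x$ be their parts in the fiber over $x$, which are detached regions of $K$. Define
$$\hat A=\{x:A_x\text{ is heavy}\},\qquad \hat C=\{x:C_x\text{ is heavy}\}.$$
If $x\in\hat A$ and $x'\in\hat C$ were equal or adjacent, (b) would give an edge between $A$ and $C$. Hence $\hat A$ and $\hat C$ are detached in $\Gamma$.

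Consider the following channel from $\hat A$ to $A$. For $x\in\hat A$, it encodes particle $x$ and keeps the region $A_x$. For every other $x$, it prepares $\sigma_{A_x}$. Define a channel from $\hat C$ to $C$ in the same way. In each fiber at least one of $A_x$ and $C_x$ is light, so Eq. (5) shows that these two channels, applied to $\Psi_{\hat A\hat CR}$, produce exactly the marginal of $W\Psi$ on $ACR$. By data processing,
$$I(A:C|R)_{W\Psi}\le I(\hat A:\hat C|R)_\Psi=0.$$
This is the Markov condition in the form of Eq. (1), and the proof of Theorem 2 is complete.

## IV. When Does the Markov Condition Forbid a Code?

Theorem 2 rests on a triangle-free Markov code that encodes at least one qubit. In this section we give four situations in which no such code exists. In the first three, we replace each $\mathcal H_v$ by the support of $\rho_v$, so that Lemma 1(b) applies.

### A. Girth five implies valence bonds

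We call $\rho$ a *valence-bond state* if each $\mathcal H_v$ factorizes as $\bigotimes_{e\ni v}\mathcal H_{v,e}$, and $\rho$ is a product of pure states, one on $\mathcal H_{u,e}\otimes\mathcal H_{v,e}$ for each edge $e=(u,v)$.

**Theorem 4.** *Let $G$ be triangle-free. Every Markov code on $G$ is a valence-bond state if and only if $G$ has no cycle of length four.*

A cycle of length four in $G$ has no chord. Place on it, in cyclic order, the four qutrits of the state [25]
$$\frac13\sum_{i,j\in\mathbb Z_3}|i\rangle|i+j\rangle|j\rangle|i-j\rangle,$$
and take all other particles to be trivial. Any two of the qutrits are maximally mixed. Opposite corners are therefore uncorrelated, so the state is a pure Markov network. Adjacent corners are also uncorrelated, which in a valence-bond state would force every particle to be pure. This proves the "only if" direction.

The other direction follows by removing the vertices one at a time with the next lemma.

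**Lemma 6.** *Let $(\rho,G)$ be a Markov code on a triangle-free graph, and let $u$ be a vertex on no cycle of length four. Then $\rho$ is the tensor product of a Markov code on $G-u$ with pure states, each shared by a factor of $\mathcal H_u$ and a factor of $\mathcal H_a$ for one neighbor $a$ of $u$.*

Fix a neighbor $a$, and let $X=\mathcal N(a)-u$ and $Y=\mathcal N(u)-a$. By the assumptions on cycles, $X$ is independent and is detached from $uY$. Lemma 1(a) gives $I(X:uY)=0$, hence $I(X:Y|u)=0$. The Markov condition gives $I(a:Y|uX)=0$, because $uX=\mathcal N(a)$. Thus
$$I(a:Y|u)\le I(aX:Y|u)=I(X:Y|u)+I(a:Y|uX)=0.$$

Apply Eq. (2) with $B=u$. The projector onto each block commutes with $\rho_{\mathcal N[u]}$, and therefore with the state $|\phi_u\rangle\langle\phi_u|$ of Lemma 1(b). As $\phi_u$ has full Schmidt rank, there is only one block. So $u$ splits into two factors $u_1,u_2$, with
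$$\rho_{\mathcal N[u]}=\sigma_{au_1}\otimes\sigma'_{u_2Y}.$$
Lemma 1(b) also gives $S(u|\mathcal N(u))=-S(u)$, that is,
$$S(u_1|a)+S(u_2|Y)=-S(u_1)-S(u_2).$$
By the Araki-Lieb inequality, each term on the left is at least the corresponding term on the right. Hence $S(u_1|a)=-S(u_1)$, which says that in $\Psi$ the factor $u_1$ is uncorrelated with everything outside $u_1a$. By Eq. (3), $a$ splits into factors $a_1,a_2$ such that $u_1a_1$ is in a pure state.

Remove this pair. What remains is a Markov code on $G$, since conditional mutual information is non-negative and additive over tensor products. In the remaining state, $a_2$ is uncorrelated with the rest of $\mathcal N[u]$, and this stays true when further factors are removed. After we have treated every neighbor in this way, $u$ is uncorrelated with $\mathcal N(u)$. Then $S(u)=S(u|\mathcal N(u))=-S(u)$, so the particle left at $u$ is trivial and the vertex can be deleted. This proves Lemma 6 and Theorem 4.

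### B. Bipartite graphs give cellular automata

Let $G$ be bipartite, with sides $V_0$ and $V_1$, and let $\mathcal L_a$ be a copy of $\mathcal H_a$ for each $a\in V_0$. By a *quantum cellular automaton* [26] on $G$ we mean a unitary
$$U:\bigotimes_{a\in V_0}\mathcal L_a\to\mathcal H_{V_1}$$
that conjugates every operator on $\mathcal L_a$ to an operator on $\mathcal N(a)$.

**Theorem 5.** *Every Markov code on a bipartite graph $G$ is a pure state of the form*
$$|\psi\rangle=(1\otimes U)\bigotimes_{a\in V_0}|\phi_a\rangle, \tag{6}$$
*where $\phi_a\in\mathcal H_a\otimes\mathcal L_a$ and $U$ is a quantum cellular automaton on $G$. Conversely, for any such $U$ and maximally entangled $\phi_a$, this state is a Markov network on the bipartite graph $G^{(3)}$.*

For $a\in V_0$, take $\mathcal L_a$ and $\phi_a$ from Lemma 1(b). Because $\phi_a$ has full Schmidt rank, each operator $P$ on $\mathcal L_a$ satisfies $P\Psi=O\Psi$ for some operator $O$ on $a$. Let $P',O'$ be such a pair for a different vertex $a'\in V_0$. The operators $P,P'$ act on $V_1$, while $O,O'$ act on different vertices of $V_0$. Therefore
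$$PP'\Psi=O'O\Psi=OO'\Psi=P'P\Psi.$$
The marginal on $V_1$ is positive by Lemma 1(a), so $[P,P']=0$.

The spaces $\mathcal L_a$ thus define commuting full matrix algebras on $\mathcal H_{V_1}$, and $\bigotimes_a\mathcal L_a$ is a tensor factor of $\mathcal H_{V_1}$. In particular $\dim\mathcal H_{V_0}\le\dim\mathcal H_{V_1}$. Exchanging the two sides gives equality, so this factor is all of $\mathcal H_{V_1}$. The resulting identification is $U$. Each pair $a\mathcal L_a$ is in the pure state $\phi_a$, which gives Eq. (6).

For the converse, note that every vertex is maximally entangled with a subsystem of its $G$-neighborhood. On $V_0$ this holds by definition. For $v\in V_1$, it holds because $U^\dagger O_vU$ commutes with all operators on $\mathcal L_a$ for $a\notin\mathcal N(v)$.

Let $A$ and $C$ be detached in $G^{(3)}$. A vertex of $A\cup C$ with no $G$-neighbor in $A\cup C$ factors out of $\psi_{AC}$, so we may assume that there is no such vertex. Then $A$ and $C$ have no common $G$-neighbor, since a path of length two between them would extend inside $A$ to a walk of length three. For $O_0$ on $V_0$ and $O_1$ on $V_1$, the expectation of $O_0O_1$ is the normalized trace of $O_1UO_0^TU^\dagger$. For a product of one-body operators on $A\cup C$, the factors in this trace that come from $A$ and from $C$ have disjoint supports. The trace factorizes, so $I(A:C)=0$. This completes the proof.

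In particular, a Markov code on the square or cubic lattice is the unique ground state of $-\sum_{a\in V_0}|\phi_a\rangle\langle\phi_a|$. The terms of this Hamiltonian commute, and each is supported on a vertex and its neighbors.

### C. Planarity implies purity

**Theorem 6.** *Every Markov code on a planar triangle-free graph is a pure state.*

We use induction on the number of vertices, the empty graph being trivial. If some vertex lies on no cycle of length four, Lemma 6 removes it. Otherwise, fix a drawing of the graph, and choose a cycle $v_1v_2v_3v_4$ that bounds an inclusion-minimal closed disk among all cycles of length four. This cycle has no chord.

We claim that no vertex $u$ lies in the interior of the disk. Such a vertex would lie on a cycle $u,x,w,y$, and by minimality this cycle would have a vertex outside the disk. That vertex can only be $w$. Then $x$ and $y$ lie on the boundary, and they are opposite corners because they are not adjacent. Replacing $w$ by a third corner gives a cycle of length four bounding a smaller disk, a contradiction. The disk is therefore a face.

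We now fold this face, as in the standard proofs of Grötzsch's theorem. Identifying $v_1$ with $v_3$ across the face preserves planarity, and creates a triangle only if they are joined by a path of length three. The same is true of $v_2$ and $v_4$. Suppose that both paths exist. Their inner vertices are not corners of the face, since the graph is triangle-free, and by planarity the two paths share an inner vertex. This vertex is adjacent to one of $v_1,v_3$ and to one of $v_2,v_4$, which makes a triangle. Hence one of the two identifications gives a smaller planar triangle-free graph.

Merge the two corresponding particles. The merged particle is correctable by Lemma 1(a), and detached regions of the new graph come from detached regions of the old one. So $\rho$ is a Markov code on the smaller graph, and it is pure by induction.

### D. Stabilizer codes need characteristic two

**Theorem 7.** *Let $(\rho,G)$ be a Markov code on a triangle-free graph. If $\rho$ is the normalized projector onto a stabilizer code of qudits of odd prime dimension $p$, with any number of qudits per vertex, then $\rho$ is pure.*

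A stabilizer supported on one vertex fixes a qudit there, up to a Clifford unitary on that vertex, and this qudit can be discarded. We may therefore assume that $\mathcal S_v=0$. Correctability then gives $\mathcal S^\perp_v=0$.

Let $C=V-\mathcal N[v]$, and suppose that $y\in\mathcal P_v$ is orthogonal to $\mathcal S_{\mathcal N[v]}$. The symplectic complement of $\mathcal S_{\mathcal N[v]}$ is $\mathcal S^\perp+\mathcal P_C$, so $y+z\in\mathcal S^\perp$ for some $z\in\mathcal P_C$. By Lemma 2, $y\in\mathcal S_v^\perp=0$. It follows that $\mathcal S_{\mathcal N[v]}$ projects onto all of $\mathcal P_v$. We can thus choose a linear map $M$ on $\mathcal P$ such that
$$M\mathcal P_v\subseteq\mathcal P_{\mathcal N(v)}\ \text{ for all }v,\qquad\operatorname{im}(1-M)\subseteq\mathcal S.$$

We claim that $\omega(My,z)=-\omega(y,Mz)$. It suffices to take $y\in\mathcal P_u$ and $z\in\mathcal P_v$. If $u$ and $v$ are equal or not adjacent, both sides vanish. If they are adjacent, they have no common neighbor, so $\omega(y,z)=\omega(My,Mz)=0$. The claim then follows from $\omega(y-My,z-Mz)=0$.

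Consequently $\omega((1-M)y,z)=\omega(y,(1+M)z)$ for all $y$ and $z$, and
$$\operatorname{im}(1-M)\subseteq\mathcal S\subseteq\mathcal S^\perp\subseteq\ker(1+M). \tag{7}$$
For odd $p$, any $z\in\ker(1+M)$ equals $\frac12(1-M)z$. All four spaces coincide, so the code consists of a single state, as claimed.

The derivation of Eq. (7) is also valid for $p=2$, and it implies $M^2=1$. Every qubit stabilizer Markov code on a triangle-free graph therefore comes with an involution that moves each vertex into its neighborhood, as in Sec. III A.

## V. Conclusion and Discussion

For positive quantum Markov networks, the absence of triangles limits the state to a mixture of valence-bond states. We have shown that without positivity, any Markov network can be placed on a triangle-free graph by encoding its particles one at a time. This applies to the ground spaces and Gibbs states of all local commuting Hamiltonians, and also to the non-commuting example of Ref. [6]. For Markov codes on triangle-free graphs, the valence-bond structure is guaranteed exactly when cycles of length four are absent as well. The honeycomb lattice therefore admits only valence-bond Markov codes, while those on the square lattice are described by cellular automata.

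We made no attempt to reduce the size of $K$. We do not know the smallest triangle-free graph that carries a Markov code encoding a qubit. It has at most 1024 vertices, it contains a cycle of length four, and it is neither bipartite nor planar.

The results of Sec. IV leave several questions open. Theorem 6 shows that the state is pure, but not that it can be prepared by a shallow circuit. Theorem 7 concerns stabilizer codes, and we do not know whether it extends to all triangle-free Markov codes whose one-body marginals have odd rank. Finally, all four theorems assume that single vertices are correctable, which excludes states with local classical randomness. It would be interesting to know whether every quantum Markov network on a graph of girth at least five, of any rank, is a mixture of valence-bond states. Theorem 1 and Ref. [7] establish this for positive states, and Theorem 4 establishes it for Markov codes.
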